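# Slightly less erasure turns bad codes for quantum channels into good ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that reliability over a quantum channel can be bought with noise instead of rate. Let $\mathcal N$ be a finite-dimensional channel, and let $\mathcal N_t$ be the same channel followed by an erasure of probability $t\in(0,1)$. If $n$ uses of $\mathcal N_t$ carry $k$ qubits, secret bits or classical bits with a fixed nonzero fidelity, then $n$ uses of $\mathcal N$ carry $k-O(t^{-1}\log n)$ of them with any fixed positive error. Without the change of noise, the loss can be of order $\sqrt n$. If the quantum or private capacity of $\mathcal N$ vanishes, then $\mathcal N_t$ carries only $O(t^{-1}\log n)$ qubits or secret bits, respectively, at fixed fidelity. The logarithm is necessary for some such channels. We also prove that, for $1<\alpha\le3/2$, the Rényi quantum and classical capacities of $\mathcal N_t$ exceed the ordinary capacities of $\mathcal N$ by at most a term exponentially small in $t/(\alpha-1)$.

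*Use of artificial intelligence:* This manuscript, including its proofs, was produced by an AI system.

## I. Introduction

Classical coding theory has two ways of improving a poor code. The first gives up rate: Ahlswede and Dueck showed that a code with non-vanishing success probability contains a reliable subcode of nearly the same rate [1]. The second lowers the noise. For a binary linear code of large distance, the error probability on erasure and symmetric channels drops from almost one to almost zero within a narrow range of the noise parameter [2,3]. In percolation theory, such a small change of parameter is known as sprinkling [4].

For a quantum channel $\mathcal N$, the quantum, private and classical capacities are the regularized expressions [5–7]

$$
Q(\mathcal N)=\sup_n\frac{Q^{(1)}(\mathcal N^{\otimes n})}{n},\qquad
P(\mathcal N)=\sup_n\frac{P^{(1)}(\mathcal N^{\otimes n})}{n},\qquad
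C(\mathcal N)=\sup_n\frac{C^{(1)}(\mathcal N^{\otimes n})}{n}. \tag{1}
$$

Here $Q^{(1)}$ is the maximum of $H(B)-H(E)$ over inputs, where $B$ is the output and $E$ the environment. The quantities $P^{(1)}$ and $C^{(1)}$ are the maxima of $I(K{:}B)-I(K{:}E)$ and $I(K{:}B)$ over ensembles with label $K$.

The trade between rate and reliability has recently been established for all these tasks. Cheng and Tomamichel proved exponential strong converses for $Q$ and $C$ by showing that the Rényi capacities are continuous at order one [8]. Beigi and Tomamichel treated all three capacities with a quantum blowing-up lemma [9], and the exact private exponent was found in [10]. Degradable and antidegradable channels had been settled earlier [11].

These results say little about small codes. At fixed fidelity, the bounds of [8] allow $nQ(\mathcal N)+O(\sqrt{n\log n})$ qubits. A remainder of order $\sqrt n$ is unavoidable in general, as the erasure channel shows [12]. The bounds therefore do not distinguish a channel at the noise threshold, where the capacity first vanishes, from one far beyond it. Finer results are known for the erasure channel itself, including converses with polylogarithmic remainders [12] and constant fidelity bounds at zero capacity [13,14]. They use the combinatorics of erasure patterns. For a general channel we do not know where the threshold lies, and the only available hypothesis is that a regularized quantity vanishes.

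We prove a sprinkling principle that needs nothing more. Removing an erasure of probability $t$ converts any fixed fidelity into a high one, at the same block length and at a cost of $O(t^{-1}\log n)$ qubits or bits (Theorem 2). This holds for every channel and all three tasks. Beyond the noise threshold it gives a logarithmic converse (Theorem 3), whose dependence on $n$ is optimal in general (Theorem 4). The entropic counterpart bounds the Rényi capacities of the noisier channel by the ordinary capacities of the cleaner one (Theorem 1).

As in [9], our proof works with the projection onto the image of the Stinespring isometry. It also uses a monogamy bound on overlaps, a device central to [11,12]. Smoothing a decoder with noise is the idea behind converses from reverse hypercontractivity [15,16], and complex interpolation is a standard tool for Rényi quantities [17]. The new step is an analytic family of contractions that contains the Stinespring projection and, at an *interior* point of its domain, an operation that cannot help the environment.

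Section II states the results and outlines the argument. Section III proves the interpolation inequality, which Sections IV and V apply to Rényi capacities and to codes. Section VI proves optimality and Section VII concludes. The appendix contains a standard coding argument.

## II. Proof Outline and Main Results

### A. Paying for the tilt with noise

All systems are finite-dimensional, $\log$ is binary, and fidelities are squared. Fix a channel $\mathcal N:A\to B$ with Stinespring isometry $U:A\to BE$, and put $d=\dim B$. For $0<t<1$, let

$$
\mathcal N_t(\rho)=(1-t)\,\mathcal N(\rho)\ \oplus\ t\operatorname{Tr}[\rho]\,|e\rangle\langle e| . \tag{2}
$$

An $(n,M)$ code uses a channel $n$ times, without assistance, for one of the following tasks.

* **Quantum.** The sender prepares a state on $RA^n$ with $\dim R=M$. The fidelity is that of the decoded state with the maximally entangled state $\Phi$ of rank $M$.
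* **Private.** A uniform message $K\in[M]$ is encoded into possibly mixed states and decoded to $\hat K$. The fidelity is $\max_\tau F(\omega_{K\hat KE^n},\bar\Phi\otimes\tau_{E^n})$, where $\omega$ is the final state and $\bar\Phi=M^{-1}\sum_m|mm\rangle\langle mm|$ [18]. The eavesdropper holds the whole environment, which for $\mathcal N_t$ includes the erased outputs.
* **Classical.** The code has the same form, and its fidelity is $\Pr[\hat K=K]$.

With $\widetilde D_\alpha$ the sandwiched Rényi divergence, the Rényi quantities of [8] are

$$
Q^{(1)}_\alpha(\mathcal M)=\sup_{\psi_{RA}}\inf_{\sigma_B}\widetilde D_\alpha\big(\mathcal M(\psi)\,\|\,I_R\otimes\sigma\big),\qquad
C^{(1)}_\alpha(\mathcal M)=\sup_{\omega_{KB}}\inf_{\sigma_B}\widetilde D_\alpha\big(\omega\,\|\,\omega_K\otimes\sigma\big). \tag{3}
$$

The suprema run over pure inputs and over output ensembles. We write $Q_\alpha$ and $C_\alpha$ for the regularizations. Every quantum $(n,M)$ code for $\mathcal M$ obeys the Arimoto bound [8, Proposition 1]

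$$
F\le2^{-\frac{\alpha-1}{\alpha}[\log M-nQ_\alpha(\mathcal M)]},\qquad\alpha>1. \tag{4}
$$

In [8], the quantities (3) are written as averages of ordinary entropic quantities over tilted states. As observed there, one would have $Q_\alpha\le Q$ if these states stayed in the Stinespring image. They leave it, and returning them costs an amount of order $(\alpha-1)\log\frac1{\alpha-1}$ at every channel use, even a use that carries no information. We ask whether a little noise can pay this cost instead:

$$
\boxed{\ Q_\alpha(\mathcal N_t)\overset{?}{\le}Q(\mathcal N)\quad\text{for some }\alpha>1.\ } \tag{5}
$$

If $Q(\mathcal N_t)<Q(\mathcal N)$, continuity gives (5) in a range of orders that depends on the channel. That argument fails when both capacities vanish, and it does not compare the two channels at a given block length. We will see that (5) always holds up to an exponentially small term, and that this term cannot be dropped.

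### B. An interior point of the disc

We construct contractions $T(z)$, for $|z|\le1$, from the dilation space of $\mathcal N_t$ to that of $\mathcal N$. The operator $T(0)$ maps every vector into $\operatorname{im}U$, so it produces an admissible input for $\mathcal N$. At $z_0=\sqrt{1-t}$, the operator consists of local contractions and the transfer of a system from the environment to the receiver. It therefore cannot lower a min-entropy conditioned on the environment. Within distance $\vartheta$ of $z_0$, it lowers this entropy by only $O(d\vartheta)$ per channel use.

Interpolation carries this estimate to $z=0$, weighted by the harmonic measure of the neighbourhood of $z_0$. For $t=0$ the point $z_0$ lies on the unit circle, and the weight is of order $\vartheta$. For $t>0$ it lies inside the disc, and the weight is at least of order $t/\log(1/\vartheta)$. We can then afford $\vartheta\approx1/(nd)$, which keeps the total cost of all $n$ uses bounded.

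### C. Rényi capacities and amplification of codes

For $0<s\le1/2$, put

$$
\delta_s=2\log\!\big(1+d(1-t)^{1/(4s)}\big)\le3d\,e^{-t/(4s)} . \tag{6}
$$

**Theorem 1 (Noise absorbs the tilt).** *For every channel $\mathcal N$, all $0<t<1$ and $1<\alpha\le3/2$, and every $n\ge1$,*

$$
Q^{(1)}_\alpha(\mathcal N_t^{\otimes n})\le Q^{(1)}(\mathcal N^{\otimes n})+n\delta_{\alpha-1},\qquad
C^{(1)}_\alpha(\mathcal N_t^{\otimes n})\le C^{(1)}(\mathcal N^{\otimes n})+n\delta_{\alpha-1}. \tag{7}
$$

*Hence $Q_\alpha(\mathcal N_t)\le Q(\mathcal N)+\delta_{\alpha-1}$ and $C_\alpha(\mathcal N_t)\le C(\mathcal N)+\delta_{\alpha-1}$.*

The operational form also covers private communication.

**Theorem 2 (Amplification).** *Fix one of the three tasks, and let $0<t<1$, $0<F\le1$ and $0<\varepsilon<1$. Suppose that $\mathcal N_t$ has an $(n,M)$ code of fidelity at least $F$. Then $\mathcal N$ has an $(n,M')$ code of fidelity at least $1-\varepsilon$ for every positive integer $M'$ with*

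$$
\log M'\le\log M-\frac{8\ln(2nd)}{t}\,\log\frac{24}{F\varepsilon}. \tag{8}
$$

The channel enters (8) only through $\ln d$. For codes carrying $k\gg\log n$ qubits or bits, any reduction of the erasure probability much larger than $(\log n)/k$ raises a fixed fidelity to almost one, at the price of a vanishing fraction of $k$.

### D. Beyond the noise threshold

**Theorem 3 (Logarithmic converse).** *Fix one of the three tasks, let $\kappa$ be the corresponding capacity of $\mathcal N$, and let $0<t<1$. Every $(n,M)$ code for $\mathcal N_t$ with fidelity $F>0$ satisfies*

$$
\log M\le n\kappa+\frac{8\ln(2nd)}{t}\log\frac1F+3 . \tag{9}
$$

*If $\log M\ge n(\kappa+r)$ with $0<r\le1$, then*

$$
\frac1n\log\frac1F\ge\frac{t\,r}{16\ln(12d/r)} . \tag{10}
$$

For $\kappa=0$, this replaces the size bound $O(\sqrt{n\log n})$ that follows from [8] by $O(\log n)$. It also raises the guaranteed exponent at small rates from order $r^2/\log(1/r)$ to order $r/\log(1/r)$.

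Further processing of the output cannot improve a code. Theorems 2 and 3 therefore remain true when $\mathcal N_t$ is replaced by $(1-t)\mathcal N+t\,\eta\operatorname{Tr}[\,\cdot\,]$ for any state $\eta$, which includes depolarizing noise.

They also compare any two members of the family $(\mathcal N_p)_p$. For $p<p'$, the channel $\mathcal N_{p'}$ is obtained from $(\mathcal N_p)_t$, with $t=(p'-p)/(1-p)$, by merging the two erasure flags. Let $p_c$ be the threshold of the quantum or private capacity in this family. At any fixed fidelity in $(0,1)$, the optimal $\log M$ is then $\Theta(n)$ for $p<p_c$ and $O(\log n)$ for $p>p_c$.

The threshold itself is constrained too. Suppose that $0<p_c<1$ and that the capacity is $O((p_c-p)^\gamma)$ as $p\nearrow p_c$, for some $\gamma>0$. Taking $p_c-p=(n^{-1}\log n)^{1/(1+\gamma)}$ in (9) shows that codes of fixed fidelity at $p_c$ have $\log M=O\big(n^{1/(1+\gamma)}(\log n)^{\gamma/(1+\gamma)}\big)$.

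To state the lower bound, let $a_0,a_1$ be orthonormal input vectors of a channel $\mathcal M$, and let $\Pi_0$ project onto the kernel of $\mathcal M(|a_0\rangle\langle a_0|)$. Put

$$
g=\big\|\Pi_0\,\mathcal M(|a_1\rangle\langle a_0|)\big\|_1\in[0,1]. \tag{11}
$$

**Theorem 4 (Optimality).** *If $g>0$, then for every $n$ the channel $\mathcal M$ has quantum and private $(n,n)$ codes of fidelity at least $g^2$. Moreover, $Q_\alpha(\mathcal M)\ge\frac13g^{2\alpha/(\alpha-1)}$ for every $\alpha>1$.*

Passing from $\mathcal N$ to $\mathcal N_t$ multiplies $g$ by $1-t$. The 50% erasure channel has $g=1/2$, and amplitude damping with probability $1/2$ has $g=2^{-1/2}$. Both are antidegradable, so $Q=P=0$.

For these two choices of $\mathcal N$ and every fixed $t$, Theorems 1 and 4 give $Q_\alpha(\mathcal N_t)=\exp(-\Theta(1/(\alpha-1)))$ as $\alpha\searrow1$. In particular, (5) fails without a remainder. The factor $\log n$ in (9) is necessary for the quantum and private tasks. So is the one in (8), since a channel of zero capacity cannot carry even one qubit or secret bit with arbitrarily small error.

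## III. Interpolation onto the Stinespring image

### A. Preliminaries

For a vector $v$, we write $v_X$ for the marginal of $|v\rangle\langle v|$ on $X$. Powers of positive operators are taken on their supports. The Petz divergence is $\bar D_\beta(\rho\|\sigma)=\frac1{\beta-1}\log\operatorname{Tr}[\rho^\beta\sigma^{1-\beta}]$. For $0<s\le1/2$ and $\alpha>1$, define

$$
\bar I_{1-s}(R\rangle B)_\rho=-\frac1s\log\max_\sigma\operatorname{Tr}\big[\rho_{RB}^{1-s}\sigma_B^{s}\big],\qquad
\widetilde H_\alpha(R|E)_\rho=-\inf_\tau\widetilde D_\alpha(\rho_{RE}\|I_R\otimes\tau_E),
$$

where $\sigma$ and $\tau$ range over states.

**Fact 1 (Ordering [19]).** For a state $\rho$, an operator $\sigma\ge0$ and $0<\beta<1<\alpha$, one has $\bar D_\beta(\rho\|\sigma)\le D(\rho\|\sigma)\le\widetilde D_\alpha(\rho\|\sigma)\le\bar D_\alpha(\rho\|\sigma)$.

**Fact 2 (Duality [20]).** For a pure state $\rho_{RBE}$, one has $\bar I_{1-s}(R\rangle B)=-\widetilde D_{1/(1-s)}(\rho_{RE}\|I_R\otimes\rho_E)$. In particular, $\bar I_{1-s}(R\rangle B)\le\widetilde H_{1/(1-s)}(R|E)$.

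**Fact 3 (Divergence radius [21]).** For every channel $\mathcal M$ there is a state $\sigma$ with $D(\mathcal M(\rho)\|\sigma)\le C^{(1)}(\mathcal M)$ for all inputs $\rho$.

### B. A min-entropy norm

Consider a reference $R$, a receiver side $\mathsf B$ and an environment side $\mathsf E$. For a vector $v\in R\otimes\mathsf B\otimes\mathsf E$, let

$$
\|v\|_{R|\mathsf E}^2=\min\{\operatorname{Tr}\tau:\ \tau\ge0,\ v_{R\mathsf E}\le I_R\otimes\tau\}. \tag{12}
$$

This equals $2^{-H_{\min}(R|\mathsf E)}$ for the unnormalized state $v$. Define $\|v\|_{R|\mathsf B}$ in the same way.

**Lemma 5 (Properties of the norm).**

1. *The function $\|\cdot\|_{R|\mathsf E}$ is a norm.*
2. *An operator $Y$ acting on $\mathsf B$ alone or on $\mathsf E$ alone multiplies it by at most $\|Y\|_\infty$. Moving a subsystem from $\mathsf E$ to $\mathsf B$ does not increase it.*
3. *A contraction acting jointly on $\mathsf E$ and a $d$-dimensional subsystem of $\mathsf B$ multiplies it by at most $d$.*
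4. *For all vectors $v,w$, one has $|\langle w|v\rangle|\le\|w\|_{R|\mathsf B}\,\|v\|_{R|\mathsf E}$.*

*Proof.* (1) Only the triangle inequality needs proof. If $\tau,\tau'$ are feasible in (12) for $v,v'$, then $\tau/q+\tau'/(1-q)$ is feasible for $v+v'$ whenever $0<q<1$. The infimum of its trace over $q$ is $(\sqrt{\operatorname{Tr}\tau}+\sqrt{\operatorname{Tr}\tau'})^2$.

(2) In the three cases, replace $\tau$ by $\|Y\|_\infty^2\tau$, by $Y\tau Y^\dagger$, and by a partial trace of $\tau$.

(3) Write the contraction as $Y=\sum_{j,k}|j\rangle\langle k|\otimes Y_{jk}$. First apply $\sum_{j,k}|jk\rangle\otimes Y_{jk}$ on the environment side. Its squared norm is $\|\sum_{j,k}Y_{jk}^\dagger Y_{jk}\|_\infty\le d$, because the sum is a partial trace of $Y^\dagger Y$. Then move the register $|jk\rangle$ to the receiver side and apply $\sum_{j,k}\langle jk|\otimes|j\rangle\langle k|$, whose squared norm is $d$. The composition is $Y$, so (2) gives the claim.

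(4) Let $\tau>0$ be feasible for $v$, and let $\sigma>0$ satisfy $w_{R\mathsf B}\le I_R\otimes\sigma$. The $R\mathsf E$ marginal of $\tau^{-1/2}v$ is at most the identity. By the Schmidt decomposition, so is its $\mathsf B$ marginal. Hence $\|\sigma^{1/2}\tau^{-1/2}v\|^2\le\operatorname{Tr}\sigma$, and likewise $\|\sigma^{-1/2}\tau^{1/2}w\|^2\le\operatorname{Tr}\tau$. These two vectors have inner product $\langle w|v\rangle$. Apply Cauchy–Schwarz and take the infimum over $\sigma$ and $\tau$. ∎

Let $v(\zeta)$ be an entire vector-valued function that is bounded on the strip $0\le\operatorname{Re}\zeta\le1/2$. We call it *$\mathsf E$-regular* if

$$
\|v(\zeta)\|\le1\ \text{ for }\operatorname{Re}\zeta=0,\qquad
\|v(\zeta)\|_{R|\mathsf E}\le1\ \text{ for }\operatorname{Re}\zeta=\tfrac12 .
$$

We define $\mathsf B$-regular families in the same way. The main examples are tilted vectors of the kind used in [8], with a complex tilt parameter.

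**Lemma 6 (Tilted families).** *For a unit vector $\chi$ and states $\tau_{\mathsf E}$ and $\sigma_{\mathsf B}$, the family $\tau^\zeta\chi_{R\mathsf E}^{-\zeta}\chi$ is $\mathsf E$-regular and the family $\sigma^\zeta\chi_{R\mathsf B}^{-\zeta}\chi$ is $\mathsf B$-regular.*

*Proof.* Both families are finite sums of exponentials with real rates, so they are entire and bounded on the strip. Imaginary powers are contractions, which gives the bound for $\operatorname{Re}\zeta=0$. For $\operatorname{Re}\zeta=1/2$, the $R\mathsf E$ marginal of $\chi_{R\mathsf E}^{-\zeta}\chi$ is a projector. Conjugating it by $\tau^\zeta$ gives an operator below $I_R\otimes\tau$. The second claim is symmetric. ∎

### C. The analytic family

Let $\tilde B$ and $G$ be copies of $B\oplus\mathbb C|e\rangle$. Define isometries from $B$ to $\tilde BG$ by

$$
J_0|b\rangle=|b\rangle|e\rangle,\qquad J_1|b\rangle=|e\rangle|b\rangle,\qquad W=z_0J_0+\sqrt t\,J_1,
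$$

where $z_0=\sqrt{1-t}$. Then $U_t=WU$ is a Stinespring isometry of $\mathcal N_t$, with output $\tilde B$ and environment $\tilde E=GE$. With $\Pi=UU^\dagger$, put

$$
T(z)=\Pi W^\dagger+z\,(I-\Pi)J_0^\dagger\ :\ \tilde B\tilde E\to BE . \tag{13}
$$

Note that $T(0)=UU_t^\dagger$.

**Lemma 7 (One channel use).** *The operator $T(z)$ is a contraction for $|z|\le1$. If $\tilde B,B$ belong to the receiver side and $\tilde E,E$ to the environment side, then $T(z)$ multiplies $\|\cdot\|_{R|\mathsf E}$ by at most $1+d|z-z_0|$.*

*Proof.* Since $W^\dagger J_0=z_0I$, the cross terms in $T(z)T(z)^\dagger$ vanish. Thus $T(z)T(z)^\dagger=\Pi+|z|^2(I-\Pi)$, which proves the first claim.

Decompose $\tilde E=(B\otimes E)\oplus(|e\rangle\otimes E)$, and let $\Gamma=\Pi\oplus I$. This projector acts on the environment alone. It satisfies $J_0^\dagger\Gamma=J_0^\dagger$ and $J_1^\dagger\Gamma=\Pi J_1^\dagger$. Hence $T(z_0)=z_0J_0^\dagger+\sqrt t\,\Pi J_1^\dagger=W^\dagger\Gamma$, and

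$$
T(z)=W^\dagger\Gamma+(z-z_0)(I-\Pi)J_0^\dagger .
$$

The first term applies $\Gamma$ on the environment side, moves $G$ to the receiver side, and applies $W^\dagger$ there. By Lemma 5(2), it does not increase the norm. In the same way, $J_0^\dagger$ does not increase it. The operator $I-\Pi$ costs a factor of at most $d$ by Lemma 5(3). The triangle inequality completes the proof. ∎

Write $\Theta=T(0)^{\otimes n}$. Let $\xi=U_t^{\otimes n}\psi$ be the output of a unit vector $\psi$, which may include systems that the sender keeps. If $\langle\xi|v\rangle\ne0$, then

$$
\Theta v=c\,\varphi\quad\text{with}\quad c=\big\|(U_t^\dagger)^{\otimes n}v\big\|\ge|\langle\xi|v\rangle| . \tag{14}
$$

Here $\varphi$ is a unit vector in the image of $U^{\otimes n}$, that is, the output of a pure input to $\mathcal N^{\otimes n}$.

In the next statement, the sender keeps $R$ and two further registers $Z,Z'$, which may be trivial. The sides are $\mathsf B=Z\tilde B^n$ and $\mathsf E=Z'\tilde E^n$ before $\Theta$ acts, and $\mathsf B=ZB^n$ and $\mathsf E=Z'E^n$ afterwards.

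**Proposition 8 (Interpolation inequality).** *Let $0<s\le1/2$. If $v$ is an $\mathsf E$-regular family in the domain of $\Theta$ and $w$ is a $\mathsf B$-regular family in its codomain, then*

$$
|\langle w(s)|\Theta|v(s)\rangle|\le2^{sn\delta_s}. \tag{15}
$$

*Consequently, if $\langle\xi|v(s)\rangle\neq0$ and $\varphi$ is obtained from $v(s)$ as in (14), then*

$$
\bar I_{1-s}(R\rangle ZB^n)_\varphi\ge\frac1s\log|\langle\xi|v(s)\rangle|-n\delta_s . \tag{16}
$$

*Proof.* Put

$$
u=z_0^{\zeta/s},\qquad z(\zeta)=\frac{z_0-u}{1-z_0u},\qquad
f(\zeta)=\langle w(\bar\zeta)|\,T(z(\zeta))^{\otimes n}\,|v(\zeta)\rangle .
$$

On the strip we have $|u|\le1$, and hence $|z(\zeta)|\le1$. Thus $f$ is analytic and bounded there, and $|f|\le1$ for $\operatorname{Re}\zeta=0$.

For $\operatorname{Re}\zeta=1/2$ we have $|u|=(1-t)^{1/(4s)}\le z_0$. Therefore $|1-z_0u|\ge t$ and

$$
|z(\zeta)-z_0|=\frac{t|u|}{|1-z_0u|}\le(1-t)^{1/(4s)} .
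$$

Apply Lemma 7 to one channel use at a time, and then Lemma 5(4). This gives $|f|\le2^{n\delta_s/2}$ on that line. The three-lines theorem now yields $|f(s)|\le(2^{n\delta_s/2})^{2s}$. Since $z(s)=0$, this is (15).

For (16), take $w(\zeta)=\sigma^\zeta\varphi_{R\mathsf B}^{-\zeta}\varphi$ with an arbitrary state $\sigma$ on $\mathsf B$. It is $\mathsf B$-regular by Lemma 6, and $\langle w(s)|\varphi\rangle=\operatorname{Tr}[\varphi_{R\mathsf B}^{1-s}\sigma^s]$. Combine (14) with (15) and maximize over $\sigma$. ∎

## IV. Bounds on the Rényi capacities

We prove Theorem 1. Put $s=\alpha-1$. For any output $\xi$, Lemma 6 and the Schmidt decomposition give the $\mathsf E$-regular family

$$
v(\zeta)=\xi_{\mathsf E}^{\zeta}\,\xi_{R\mathsf E}^{-\zeta}\,\xi=\big(\xi_{\mathsf B}^{-\zeta}\otimes\xi_{\mathsf E}^{\zeta}\big)\xi . \tag{17}
$$

### A. Quantum coherent information

Let $\xi=U_t^{\otimes n}\psi$ for a pure input $\psi_{RA^n}$, with $Z$ and $Z'$ trivial. Since $\xi_{\mathsf E}^s\xi=\xi_{R\mathsf B}^s\xi$, we have $\langle\xi|v(s)\rangle=\operatorname{Tr}[\xi_{R\mathsf B}^{1+s}\xi_{\mathsf B}^{-s}]$. Fact 1 and (16) give

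$$
\widetilde D_\alpha(\xi_{R\mathsf B}\|I_R\otimes\xi_{\mathsf B})
\le\frac1s\log\langle\xi|v(s)\rangle
\le\bar I_{1-s}(R\rangle B^n)_\varphi+n\delta_s
\le Q^{(1)}(\mathcal N^{\otimes n})+n\delta_s .
$$

The supremum over $\psi$ proves the first inequality in (7).

### B. Classical Holevo information

By data processing on the label, it suffices to consider ensembles $\{p_x,\psi^x\}$ of pure inputs with all $p_x>0$. Put $\xi^x=U_t^{\otimes n}\psi^x$ and $\xi=\sum_x\sqrt{p_x}\,|xx\rangle_{KK'}\otimes\xi^x$. Take $R=K$ and $Z'=K'$, with $Z$ trivial. Then (17) reads

$$
v(\zeta)=\sum_xp_x^{1/2+\zeta}|xx\rangle\otimes v^x(\zeta),\qquad
v^x(\zeta)=\big(\xi_{\tilde B^n}^{-\zeta}\otimes(\xi^x_{\tilde E^n})^{\zeta}\big)\xi^x .
$$

By (14), $\Theta v^x(s)=c_x\varphi^x$, where $\varphi^x$ is a Stinespring output of $\mathcal N^{\otimes n}$ and $c_x\ge\operatorname{Tr}[(\xi^x_{\tilde B^n})^{1+s}\xi_{\tilde B^n}^{-s}]$. Consequently,

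$$
\sum_xp_xc_x\ge2^{s\bar D_\alpha(\xi_{K\tilde B^n}\|\xi_K\otimes\xi_{\tilde B^n})}. \tag{18}
$$

Let $\sigma$ be the state of Fact 3 for $\mathcal N^{\otimes n}$, and put

$$
w(\zeta)=\sum_xp_x^{1/2-\zeta}|xx\rangle\otimes\sigma^\zeta(\varphi^x_{B^n})^{-\zeta}\varphi^x .
$$

This vector has norm at most one for $\operatorname{Re}\zeta=0$. For $\operatorname{Re}\zeta=1/2$, its $KB^n$ marginal is block diagonal in $x$, with every block at most $\sigma$. Thus $w$ is $\mathsf B$-regular. By (15) and Facts 1 and 3,

$$
2^{sn\delta_s}\ge\sum_xp_xc_x\operatorname{Tr}\big[(\varphi^x_{B^n})^{1-s}\sigma^s\big]
\ge2^{-sC^{(1)}(\mathcal N^{\otimes n})}\sum_xp_xc_x .
$$

Together with (18) and $\widetilde D_\alpha\le\bar D_\alpha$, this proves the second inequality in (7). Dividing by $n$ gives the regularized statements. ∎

## V. Amplification of codes

### A. From a code to entropy bounds

**Proposition 9 (Entropies of the projected code).** *Suppose that $\mathcal N_t$ has an $(n,M)$ code of fidelity at least $F>0$. For $0<s\le1/2$, put*

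$$
\Delta=\frac1s\log\frac1F+n\delta_s .
$$

*For the quantum task, some pure input to $\mathcal N^{\otimes n}$ has an output $\varphi$ with*

$$
\bar I_{1-s}(R\rangle B^n)_\varphi\ge\log M-\Delta . \tag{19}
$$

*For the private task, some input ensemble has an output $\varphi_{KB^nE^n}$ with*

$$
\operatorname{Tr}\big[\varphi_{KB^n}^{1-s}\varphi_{B^n}^s\big]\le2^{s\Delta},\qquad
\widetilde H_{1/(1-s)}(K|E^n)_\varphi\ge\log M-\Delta . \tag{20}
$$

*For the classical task, (20) holds with $E^n$ omitted.*

*Proof.* In each case we find an output $\xi$ of $U_t^{\otimes n}$ and a vector $\Psi$ with $\|\Psi\|\le1$ and $\langle\xi|\Psi\rangle\ge F$. Let $\varphi$ be the normalization of $\Theta\Psi$. If $\|\Psi\|^2_{R|\mathsf E}\le2^{-h}$, then $2^{h\zeta}\Psi$ is $\mathsf E$-regular, and (16) gives

$$
\bar I_{1-s}(R\rangle ZB^n)_\varphi\ge h-\Delta . \tag{21}
$$

The vector $\varphi$ does not depend on how the sender's registers are divided among $R$, $Z$ and $Z'$. We may therefore apply (21) to the same state with different divisions.

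*Quantum task.* By linearity we may take the input to be pure, with output $\xi$. Let $V:\tilde B^n\to B_0B_1$ be an isometry dilating the decoder, whose output is $B_0$. There is a unit vector $\gamma$ on $B_1\tilde E^n$ such that $\Phi_{RB_0}\otimes\gamma$ has overlap at least $\sqrt F\ge F$ with $V\xi$. Put $\Psi=V^\dagger(\Phi\otimes\gamma)$. Lemma 5(2) gives $\|\Psi\|^2_{R|\tilde E^n}\le1/M$, so (21) proves (19).

*Private task.* Purify the codewords on a large register $S$, and let $\xi^m$ be their outputs on $S\tilde B^n\tilde E^n$. Let $\{\Lambda_m\}$ be the decoding measurement and $\tau$ the optimal environment state. The states in the definition of the fidelity are block diagonal. Hence the root fidelity of the code is the average over $m$ of the root fidelity between $\tau$ and the environment marginal of $\sqrt{\Lambda_m}\,\xi^m$. By Uhlmann's theorem, there are purifications $\gamma^m$ of $\tau$ on $S\tilde B^n\tilde E^n$ with

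$$
\frac1M\sum_m\langle\xi^m|\sqrt{\Lambda_m}|\gamma^m\rangle\ge\sqrt F\ge F .
$$

Define

$$
\xi=\frac1{\sqrt M}\sum_m|mm\rangle_{KK'}\otimes\xi^m,\qquad
\Psi=\frac1{\sqrt M}\sum_m|mm\rangle_{KK'}\otimes\sqrt{\Lambda_m}\,\gamma^m .
$$

Then $\langle\xi|\Psi\rangle\ge F$. The vector $\Psi$ is obtained from the unit vector $\gamma=M^{-1/2}\sum_m|mmm\rangle_{KK'\hat K}\otimes\gamma^m$ by the receiver's contraction $\sum_m\langle m|_{\hat K}\otimes\sqrt{\Lambda_m}$. Moreover,

$$
\gamma_{KK'S\tilde E^n}\le I_K\otimes\gamma_{K'S\tilde E^n},\qquad
\gamma_{K\tilde E^n}=M^{-1}I_K\otimes\tau .
$$

Lemma 5(2) gives $\|\Psi\|_{K|K'S\tilde E^n}\le1$ and $\|\Psi\|^2_{K|\tilde E^n}\le1/M$.

Since $\Theta$ does not act on $KK'$, the state $\varphi_{KB^nE^n}$ is the output of an ensemble. Apply (21) with $R=K$, $Z'=K'S$ and $h=0$ to get the first inequality in (20). Apply it with $R=K$, $Z=K'S$ and $h=\log M$, and use Fact 2, to get the second.

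*Classical task.* Use the same construction, with $\gamma^m$ the normalization of $\sqrt{\Lambda_m}\,\xi^m$, or any unit vector if this vanishes. Then $\langle\xi|\Psi\rangle=M^{-1}\sum_m\|\sqrt{\Lambda_m}\,\xi^m\|\ge F$, and the first inequality in (20) follows as before. By (14), every value of $K$ has probability at most $1/(MF^2)$ in $\varphi$. Every Rényi entropy of $K$ is therefore at least $\log M-2\log(1/F)\ge\log M-\Delta$. ∎

### B. Proofs of Theorems 2 and 3

**Fact 4 (Entanglement generation [22, Theorem 3.2]).** Let $\varphi_{RB}$ be the output of a channel on a pure input, and let $0<s\le1/2$. For every $M'\ge2$ there is a one-shot quantum code of dimension $M'$ whose infidelity is at most $2^{-\frac s{1-s}[\bar I_{1-s}(R\rangle B)_\varphi-\log M']}$.

The corresponding statement for the other two tasks is proved in the appendix.

**Lemma 10 (Private and classical codes).** *Suppose that an ensemble satisfies (20) with $\Delta\ge0$ and $0<s\le1/2$, and let $a\ge0$. If $\log M'\le\log M-2\Delta-2a-1$, then $\mathcal N$ has a private $(n,M')$ code of fidelity at least $1-12\cdot2^{-sa}$. If (20) holds with $E^n$ omitted, the same is true for a classical code.*

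*Proof of Theorem 2.* The case $M'=1$ is trivial. Choose

$$
s=\frac t{4\ln(2nd)}\le\frac12,\qquad a=\frac1s\log\frac{12}\varepsilon .
$$

By (6), $2n\delta_s+1\le4\le2/s$. Hence

$$
2\Delta+2a+1=\frac2s\log\frac{12}{F\varepsilon}+2n\delta_s+1\le\frac2s\log\frac{24}{F\varepsilon},
$$

and (8) implies $\log M'\le\log M-2\Delta-2a-1$. For the private and classical tasks, Proposition 9 and Lemma 10 give the code. For the quantum task, (19) and Fact 4 give infidelity at most $2^{-sa}\le\varepsilon$. ∎

*Proof of Theorem 3.* By Fact 1, (19) implies $H(B^n)-H(E^n)\ge\log M-\Delta$. Likewise, (20) implies $H(K|B^n)\le\Delta$ and $H(K|E^n)\ge\log M-\Delta$. The difference $H(K|E^n)-H(K|B^n)$ is the private information of the ensemble, or its Holevo information if $E^n$ is omitted. In all three cases, (1) gives

$$
\log M\le n\kappa+\frac2s\log\frac1F+2n\delta_s,\qquad0<s\le\tfrac12 .
$$

For $s=t/(4\ln(2nd))$ we have $2n\delta_s\le3$, which proves (9). For $s=t/(4\ln(12d/r))$ we have $\delta_s\le r/4$. The rate assumption then gives $\log(1/F)\ge nrs/4$, which is (10). ∎

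## VI. Optimality

We use a code with a single excitation, in the spirit of the W-state codes of approximate error correction [23]. Here the message is the position of the excitation.

*Proof of Theorem 4.* In this proof, $U$ is a Stinespring isometry of $\mathcal M$. Since $\Pi_0Ua_0=0$, we have $\mathcal M(|a_1\rangle\langle a_0|)\Pi_0=0$. The polar decomposition therefore gives a contraction $Y=(I-\Pi_0)Y\Pi_0$ on the output with

$$
\langle Ua_0|Y|Ua_1\rangle=\operatorname{Tr}\big[Y\mathcal M(|a_1\rangle\langle a_0|)\big]=g .
$$

For $j\in[n]$, let $\psi^j$ be the product vector with $a_1$ at position $j$ and $a_0$ elsewhere. The sender prepares $\psi=n^{-1/2}\sum_j|j\rangle_R\otimes\psi^j$. Consider

$$
L=\sum_j|j\rangle_{B_0}\otimes Y_j\otimes\bigotimes_{i\ne j}(I-\Pi_0)_i .
$$

Its summands have orthogonal supports and orthogonal ranges, so $L$ is a contraction. Complete it to an isometry with output $B_0B_1$, and let the decoder discard $B_1$. The overlap of $LU^{\otimes n}\psi$ with $\Phi_{RB_0}\otimes(Ua_0)^{\otimes n}$ is $g$. The quantum code therefore has fidelity at least $g^2$. Measuring $R$ and $B_0$ gives a private code with codewords $\psi^j$, and its fidelity is at least $g^2$ by data processing.

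Finally, put $q=g^{-2\alpha/(\alpha-1)}\ge1$. Applying (4) to this code gives $nQ_\alpha(\mathcal M)\ge\log(n/q)$. The choice $n=\lceil2q\rceil\le3q$ gives $Q_\alpha(\mathcal M)\ge1/(3q)$. ∎

## VII. Conclusion

A small erasure absorbs the Rényi tilt up to an exponentially small remainder. Operationally, removing that erasure raises any fixed fidelity to a high one at logarithmic cost, for quantum, private and classical communication. Under erasure noise, the threshold for sending $\omega(\log n)$ qubits or secret bits with non-vanishing fidelity therefore coincides with the threshold for positive capacity.

Lemma 7 is applied to one channel use at a time. Inequality (7) and Theorem 2 consequently hold, with the same proofs, for products of different channels whose output dimensions are at most $d$.

The results have three limits. The amplified code is built from a new input and need not be a subcode of the original one. We have shown that the logarithm is necessary only for the quantum and private tasks, and only for channels with $g>0$. Finally, the added noise must contain an erasure or replacement component, so the argument does not cover added amplitude damping or dephasing.

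## Appendix: Private and classical codes

We combine information reconciliation with privacy amplification, following Renes and Renner [24]. Let $f$ be a uniformly random function from the alphabet of $K$ to $[N]$, and let $0<s\le1/2$.

**Fact 5 (Privacy amplification [25]).** For a state $\rho_{KE}$ that is classical on $K$,

$$
\mathbb E_f\big\|\rho_{f(K)E}-N^{-1}I\otimes\rho_E\big\|_1\le2\cdot2^{s[\log N-\widetilde H_{1/(1-s)}(K|E)]} .
$$

**Fact 6 (Reconciliation [26,27]).** For $\rho_{KB}=\sum_x|x\rangle\langle x|\otimes\rho^x$, one can guess $K$ from $B$ and $f(K)$ with expected error probability at most $4N^{-s}\operatorname{Tr}[\rho_{KB}^{1-s}\rho_B^s]$.

To obtain this form, let $T_x$ project onto the positive part of $\rho^x-\rho_B/N$, and use the square-root measurement of these projectors within each bin. The Hayashi–Nagaoka inequality [26] bounds the expected error by $\sum_x\big(2\operatorname{Tr}[\rho^x(I-T_x)]+4N^{-1}\operatorname{Tr}[\rho_BT_x]\big)$. By the quantum Chernoff inequality [27], each summand is at most $4\operatorname{Tr}[(\rho^x)^{1-s}(\rho_B/N)^s]$.

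*Proof of Lemma 10.* Put $N=\lceil2^{\Delta+a}\rceil$, so that $M'N\le M2^{-\Delta-a}$. Choose a uniformly random function $(f_1,f_2)$ with values in $[M']\times[N]$, and write $K_i=f_i(K)$.

Let $\eta_1$ be the error probability in guessing $K$ from $B^n$ and $K_2$. Let $\eta_2$ be the trace norm of the difference between $\varphi_{K_1K_2E^n}$ and the product of the uniform state with $\varphi_{E^n}$. By (20) and Facts 5 and 6, some function achieves $\eta_1+\eta_2\le6\cdot2^{-sa}$.

Let $\hat K_1$ be the image of the receiver's guess under $f_1$. The state of $K_1\hat K_1K_2E^n$ is within trace distance $\eta_1+\eta_2/2$ of $\bar\Phi\otimes N^{-1}I\otimes\varphi_{E^n}$. Now make $(K_1,K_2)$ exactly uniform. Keep the conditional input states, and use an arbitrary input for pairs of probability zero. This changes the state by at most $\eta_2/2$ in trace distance.

Both the resulting state and the ideal state have uniform $K_2$. Conditioned on some value of $K_2$, their trace distance is therefore at most $\eta_1+\eta_2$. Fix this value in the code design. The result is an unassisted private code with message $K_1$ and fidelity at least $1-2(\eta_1+\eta_2)$. Omitting $E^n$ throughout gives the classical code. ∎
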